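\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Convergence Test for Exchangeable Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sandroni and Shmaya showed that some prequential test passes every correct
exchangeable theory and is strongly non-manipulable. We give a short proof of
their theorem. Our test checks only whether a certain posterior probability
converges.
\end{abstract}

\maketitle

\section{Introduction}

Bob says that he knows the law of an exchangeable sequence of zeros and ones,
and every day he reports the probability that the next outcome is a one. Alice
sees the reports and the outcomes. She wants a test that Bob passes if he is
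telling the truth, and that he cannot count on passing by drawing a theory at
random.

No such test exists if Alice must decide by a fixed date (Sandroni (2003),
Sandroni and Shmaya (2014)), or if exchangeability is dropped (Shmaya (2008)).
With exchangeability and an infinite horizon, Sandroni and Shmaya (2014) found
one. They observed that the forecasts along a single realization reveal Bob's
whole theory. This reduces the problem to a one-shot problem on $[0,1]$, which
they solve by quoting a theorem of Olszewski and Sandroni (2009). The reason
why Bob cannot manipulate their test lies in the proof of that theorem.

We keep the observation of Sandroni and Shmaya, and replace the reduction and
the quoted theorem by the following argument. Alice fixes a theory of her own,
which gives positive weight to a dense set of coins with rational bias and to a
dense set of coins with irrational bias. She averages it with Bob's theory and
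follows, under this average, the posterior probability that the bias is
rational. \emph{Bob passes if this probability converges.}

By L\'evy's zero-one law, it converges when Bob's theory is correct. By the
same law, whatever Bob announces, it tends to $1$ under Alice's rational coins
and to $0$ under her irrational coins. Both families are dense, so under a
generic process it comes close to each of these values infinitely often, and
Bob fails.

This kind of generic oscillation is well known in statistics, notably from
Freedman (1965) and Koplowitz, Steif and Nerman (1995). Our contribution is to
turn it into a test. Section~\ref{consistency} describes the connection.

\section{Setup}\label{setup}

We use the model of Sandroni and Shmaya (2014). A \emph{realization} is a point
$x=(s_0,s_1,\dots)$ of $\Omega=\{0,1\}^{\mathbb N}$, and $x|_n$ is the word
$(s_0,\dots,s_{n-1})$. For a finite word $\sigma$, the cylinder $N(\sigma)$
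consists of the realizations that begin with $\sigma$. For a compact metrizable
space $Z$, we write $\Delta(Z)$ for the compact metrizable space of Borel
probability measures on $Z$ with the weak-$^*$ topology.

A \emph{theory} is an element $\nu$ of $\Delta(\Omega)$. We abbreviate
$\nu(N(\sigma))$ to $\nu(\sigma)$. This is a continuous function of $\nu$, so
by the $\pi$-$\lambda$ theorem $\nu(E)$ is a Borel function of $\nu$ for every
Borel set $E$. A theory is \emph{exchangeable} if $\nu(\sigma)$ depends only on
the length of $\sigma$ and its number of ones. The exchangeable theories form a
closed, hence compact, set $\Gamma\subseteq\Delta(\Omega)$.

\begin{definition}
Suppose that $\nu(x|_n)>0$ for all $n$. The \emph{forecasts of $\nu$ over $x$}
are the sequence $p=(p_0,p_1,\dots)$ with
$p_n=\nu(s_0,\dots,s_{n-1},1)/\nu(s_0,\dots,s_{n-1})$.
\end{definition}

\begin{definition}
A \emph{prequential test} is a Borel map
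$T:[0,1]^{\mathbb N}\times\Omega\to\{\mathrm{FAIL},\mathrm{PASS}\}$. The
\emph{acceptance set} $A_\nu$ of a theory $\nu$ consists of the realizations
$x$ over which the forecasts $p$ of $\nu$ are defined and satisfy
$T(p,x)=\mathrm{PASS}$.
\end{definition}

A subset of $\Gamma$ is \emph{co-meager} if it includes the intersection of
countably many sets that are open and dense in $\Gamma$.

\begin{definition}
The test \emph{accepts the data-generating process in $\Gamma$ with
probability $1$} if $\nu(A_\nu)=1$ for all $\nu\in\Gamma$. It is \emph{strongly
non-manipulable with respect to $\Gamma$} if for each $\zeta\in\Delta(\Gamma)$
the set of $\mu\in\Gamma$ with
\[
\zeta\otimes\mu\,\bigl(\{(\nu,x): x\in A_\nu\}\bigr)=0
\]
is co-meager in $\Gamma$.
\end{definition}

Here $\zeta$ is the lottery from which an uninformed Bob draws his theory
$\nu$, and $\mu$ is the true law of the data.

\section{Results}\label{results}

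\subsection{Previous results}

Dekel and Feinberg (2006) obtained, under the continuum hypothesis, a
non-manipulable test that inspects the whole theory. Olszewski and Sandroni
(2009) gave an explicit test that needs no such hypothesis. Sandroni and Shmaya
rely on the following adaptation of that result. We state it for comparison and
do not use it.

\begin{proposition}\label{oneshot}
There is a Borel set $C\subseteq\Delta([0,1])\times[0,1]$ such that
$\lambda(\{q:(\lambda,q)\in C\})=1$ for all $\lambda\in\Delta([0,1])$, and such
that each $\eta\in\Delta(\Delta([0,1]))$ satisfies $\eta\otimes\lambda(C)=0$
for a co-meager set of $\lambda\in\Delta([0,1])$.
\end{proposition}

The construction of Olszewski and Sandroni surrounds the points of a countable
dense set by a double array of neighborhoods, whose sizes depend on the
announced theory. The points themselves are exempted, since they may be atoms.
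One then shrinks the neighborhoods so that they serve most of the theories in
Bob's lottery at once.

\subsection{New proof}

We prove Theorem~1 of Sandroni and Shmaya (2014), with the same hypotheses and
conclusion.

\begin{theorem}\label{main}
Some prequential test accepts the data-generating process in $\Gamma$ with
probability $1$ and is strongly non-manipulable with respect to $\Gamma$.
\end{theorem}

Besides Proposition~\ref{oneshot}, the original proof uses the determinacy of
the moment problem on $[0,1]$, the Lusin--Souslin theorem on injective Borel
maps, and a transfer of the problem along the homeomorphism between $\Gamma$
and $\Delta([0,1])$. The proof in Section~\ref{proof} needs none of these. It
shares with the original the use of de Finetti's theorem and the law of large
numbers, and it adds L\'evy's zero-one law.

\subsection{Additional comments}

\subsubsection*{Recovering the theory}
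Lemma~\ref{recover} below is a version of Lemma~1 and Corollary~1 of Sandroni
and Shmaya, and the idea is theirs. We run the induction on cylinders instead
of moments. Compactness then shows that the recovery map is continuous, which
settles its measurability.

\subsubsection*{More than two outcomes}
Sandroni and Shmaya state and prove the theorem for two outcomes, as we do.
They also remark, without proof, that it extends to any finite set of outcomes.
We make no claim about that extension, because the recovery step of both proofs
fails with three outcomes. For example, the i.i.d.\ theory with marginal
$(\frac12,\frac14,\frac14)$ and the even mixture of the i.i.d.\ theories with
marginals $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ make the same
forecasts when the first outcome occurs in every period.

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{Preliminaries}

Both of the following theorems can be found in Durrett (2019, Chapter~4). Let
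$P_q\in\Gamma$ be the law of independent tosses of a coin that shows $1$ with
probability $q$.

\subsubsection*{De Finetti's theorem}
The map $\lambda\mapsto\int P_q\,\lambda(dq)$ sends $\Delta([0,1])$ onto
$\Gamma$.

This map is continuous, as $P_q(\sigma)$ is a polynomial in $q$. If $Q$ is
dense in $[0,1]$, then the measures carried by finite subsets of $Q$ are dense
in $\Delta([0,1])$. Hence \emph{the finite mixtures of the $P_q$ with $q\in Q$
are dense in $\Gamma$}. We use only this consequence.

\subsubsection*{L\'evy's zero-one law}
If $m\in\Delta(\Omega)$ and $E\subseteq\Omega$ is Borel, then
$m\bigl(E\mid N(x|_n)\bigr)\to\mathbf 1_E(x)$ for $m$-almost every $x$.

\subsection{Proof}

\begin{lemma}\label{recover}
There are a closed set $B\subseteq[0,1]^{\mathbb N}\times\Omega$ and a
continuous map $f:B\to\Gamma$ such that $(p,x)\in B$ and $f(p,x)=\nu$ whenever
$p$ is the sequence of forecasts of $\nu\in\Gamma$ over $x$.
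\end{lemma}

\begin{proof}
Let $K$ be the set of $(\nu,p,x)\in\Gamma\times[0,1]^{\mathbb N}\times\Omega$
such that
\[
\nu(x|_n)=\prod_{j<n}\bigl(s_jp_j+(1-s_j)(1-p_j)\bigr)\qquad\text{for all }n.
\]
This set is closed, hence compact, and it contains $(\nu,p,x)$ whenever $p$ is
the sequence of forecasts of $\nu\in\Gamma$ over $x$.

Suppose that $(\nu,p,x)$ and $(\nu',p,x)$ lie in $K$, and put $d=\nu-\nu'$.
Then $d$ vanishes on the empty word. If $d$ vanishes on all words $\sigma$ of
length $n$, then $d(\sigma1)=-d(\sigma0)$ for each of them. By exchangeability,
raising the number of ones in a word of length $n+1$ by one therefore changes
only the sign of $d$. Since $d(x|_{n+1})=0$, it follows that $d$ vanishes on
all words of length $n+1$. By induction, $\nu=\nu'$.

Thus the projection $(\nu,p,x)\mapsto(p,x)$ is injective on the compact set
$K$, and so it is a homeomorphism of $K$ onto a compact set $B$. Let $f$ be the
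first coordinate of its inverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The test.} Let $Q_1$ be the set of rationals in $(0,1)$, and let $Q_0$ be
a countable dense set of irrationals in $(0,1)$. List $Q_0\cup Q_1$ as
$q_1,q_2,\dots$ and put $\rho=\sum_{j\ge1}2^{-j}P_{q_j}$. Let $R$ be the Borel
set of realizations in which the frequency of ones converges to a rational
number. Define
\[
M_n(\nu,x)=\frac{(\nu+\rho)\bigl(R\cap N(x|_n)\bigr)}
{(\nu+\rho)\bigl(N(x|_n)\bigr)}\in[0,1].
\]
The denominator is positive, and $M_n$ is a Borel function on
$\Gamma\times\Omega$ that depends on $x$ only through $x|_n$. Let
$T(p,x)=\mathrm{PASS}$ if and only if $(p,x)\in B$ and $M_n(f(p,x),x)$
converges as $n\to\infty$. By Lemma~\ref{recover}, $T$ is Borel, and for
$\nu\in\Gamma$
\begin{equation}\label{acceptance}
A_\nu=\{x:\ \nu(x|_n)>0\text{ for all }n,\text{ and }M_n(\nu,x)
\text{ converges}\}.
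\end{equation}
L\'evy's law for $m=(\nu+\rho)/2$ shows that, for every $\nu\in\Gamma$,
\begin{equation}\label{levy}
M_n(\nu,x)\to\mathbf 1_R(x)\qquad
\text{both $\nu$-almost surely and $\rho$-almost surely.}
\end{equation}

\emph{A correct theory passes.} The cylinders of $\nu$-measure zero are
countably many, so their union is $\nu$-null. Hence \eqref{acceptance} and
\eqref{levy} give $\nu(A_\nu)=1$.

\emph{A random theory fails.} Fix $\zeta\in\Delta(\Gamma)$. For $i\in\{0,1\}$
and $\mu\in\Gamma$ put
\[
h^i_n(\mu)=\int|M_n-i|\;d(\zeta\otimes\mu).
\]
This is a fixed linear combination of the numbers $\mu(\sigma)$ with $\sigma$
of length $n$, so it is continuous in $\mu$. The sets
\[
U^i_k=\{\mu\in\Gamma:\ h^i_n(\mu)<1/k\text{ for some }n\ge k\},\qquad k\ge1,
\]
are therefore open.

They are also dense. Indeed, let $\mu$ be a finite mixture of coins $P_q$ with
$q\in Q_i$. Then $\mu\ll\rho$, and $\mathbf 1_R=i$ holds $\mu$-almost surely by
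the strong law of large numbers. So by \eqref{levy}, for every $\nu$ we have
$M_n(\nu,x)\to i$ for $\mu$-almost every $x$. Fubini's theorem and bounded
convergence give $h^i_n(\mu)\to0$, and hence $\mu\in U^i_k$. These mixtures are
dense in $\Gamma$ by de Finetti's theorem.

Now let $\mu$ belong to the co-meager set $\bigcap_k(U^0_k\cap U^1_k)$. By
Fatou's lemma,
\[
\int\liminf_{n}|M_n-i|\;d(\zeta\otimes\mu)\le\liminf_n h^i_n(\mu)=0
\qquad\text{for }i=0,1.
\]
Thus, $\zeta\otimes\mu$-almost surely, both $0$ and $1$ are limit points of
$M_n(\nu,x)$, and $x\notin A_\nu$ by \eqref{acceptance}.
\end{proof}

\section{Testing and consistency}\label{consistency}

The proof sets two known facts about posterior probabilities against each
other. The first is that they converge to the truth almost surely under the
prior. This is the martingale argument of Doob (1949), and it
gives~\eqref{levy}. The second is that they may nevertheless oscillate on a
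co-meager set. Freedman (1965) proved a result of this kind for Bayes estimates
with countably many outcomes, and Belot (2013) did so for the posterior
probability of a dense event with dense complement.

The question whether a coin has a rational bias comes from Cover (1973).
Koplowitz, Steif and Nerman (1995) showed that a procedure that is eventually
right at every rational bias is eventually right at only a meager set of
irrational ones. Leshem (2026) determines the sets on which such a procedure
can be made to oscillate almost surely. Our category argument is of the same
type as those in this literature.

The use of a countable dense set that does not depend on Bob's theory comes
from Olszewski and Sandroni (2009). In their Section~4.2 they also use a
measure on such a set, as the alternative in a likelihood ratio test. The step
that we have not found in earlier work is to add such a measure $\rho$ to Bob's
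theory and to test the convergence of the resulting posterior. The summand
$\nu$ protects an informed Bob. The summand $\rho$ fixes the limit on two dense
sets that are the same for all $\nu$, and this is why Bob's lottery costs only
one more integration.

\end{document}
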